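# Fighting Bandits When Nature Does the Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial multi-armed bandit problem in which a random offset vector, drawn from a known distribution and shown to the learner, is added to the rewards in every round. The smoothed potential $\Phi$ of Follow the Perturbed Leader then becomes the benchmark, and its hazard rates determine the best regret achievable by any algorithm. Our two results hold for every joint distribution of offsets with finite mean. First, the minimax regret divided by $\log T$ converges to $\frac18\operatorname{ess\,sup}\sum_i\nabla^2_{ii}\Phi/\nabla_i\Phi$ if $\Phi$ is *differentially consistent*, and to infinity otherwise. Second, a finite-scale version of the same sum gives the minimax regret for all $N$ and $T$, up to factors polylogarithmic in $NT$. For example, the regret is $\frac{N-1}{8\eta}(1+o(1))\log T$ for Gumbel offsets of scale $\eta$, and $\tilde\Theta(\min\{\sqrt{NT},\,N^2+NT^{1/4}\})$ for uniform offsets.

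## 1 Introduction

In the *multi-armed bandit* problem (Robbins, 1952), a learner repeatedly picks one of $N$ arms and sees the outcome of that arm alone. When an adversary sets the outcomes, the best possible regret over $T$ rounds is of order $\sqrt{NT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

Abernethy, Lee and Tewari (2015) traced such guarantees to one property of a smoothed maximum, which they named *differential consistency*. They verified it for regularization by the Tsallis entropy. They also verified it for the potential of *Follow the Perturbed Leader* (FTPL),
$$\Phi(\theta)=\mathbb E_{Z\sim\mathcal D}\max_i\{\theta_i+Z_i\},\tag{1}$$
when the noise has a bounded *hazard rate*, and they conjectured that a bounded hazard rate is necessary. Li and Tewari (2017) refuted the strong form of this conjecture by showing that Gaussian noise loses only logarithmic factors. Honda et al. (2023) later reached the minimax rate with Fréchet noise.

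In all of this work, hazard rates are a tool for analyzing one family of algorithms. We ask whether they measure the difficulty of a learning problem. They do, once the perturbation is supplied by Nature. Suppose that arm $i$ pays an adversarial amount plus an offset $Z_{t,i}$ that the learner sees in advance, such as a posted price or the cost of treating the current patient. The best fixed rule in hindsight then earns (1) per round, evaluated at the average adversarial reward.

With one unknown arm and stochastic rewards, this is the covariate model of Woodroofe (1979). Goldenshluger and Zeevi (2009) obtained rates for it under a margin condition, assuming that each arm is optimal with probability bounded away from zero. Stochastic fast rates are also known for diverse contexts (Bastani et al., 2021) and for curved objectives (Berthet and Perchet, 2017). For KL-regularized bandits, which correspond to Gumbel offsets of scale $\eta$, Ji et al. (2026) prove stochastic bounds of $\tilde O(\eta^{-1}N\log^2T)$ and $\Omega(\eta^{-1}N\log T)$.

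Against an adversary, the standard guarantees with i.i.d. contexts grow like $\sqrt T$ (Neu and Olkhovskaya, 2020). Our game is an instance of cross-learning, for which the known bound is $\tilde O(\sqrt{NT})$ (Balseiro et al., 2019; Schneider and Zimmert, 2023). The closest general theory is that of Foster et al. (2022), who show that a single coefficient controls both stochastic and adversarial regret in convex model classes. Their upper bound carries the logarithm of the number of policies, which is of order $N\log T$ for the natural discretization of our game. It therefore leaves the dependence on $N$ undetermined.

We solve this game for an arbitrary $\mathcal D$, which may have atoms and dependent coordinates. Our results are the following.

1. Logarithmic regret is possible if and only if $\Phi$ is differentially consistent. The exact leading constant is one eighth of the largest sum of hazard rates (Theorem 3.1).
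2. For every $\mathcal D$, $N$ and $T$, an explicit *total hazard* $H_T$ equals the minimax regret up to polylogarithmic factors (Theorem 4.1). It reduces to the Tsallis expression $\sum_i\sqrt{Tp_i}$ when there are no offsets, and to a sum of hazard rates when the offsets are smooth. The two analyses of Abernethy et al. (2015) are thus the two extremes of one formula.

The lower bounds apply to all algorithms and use only i.i.d. losses.

## 2 Gradient-Based Prediction with Observed Offsets

Fix $N\ge2$ and a distribution $\mathcal D$ on $\mathbb R^N$ with finite mean. The learner knows $\mathcal D$ and a vector $m\in\mathbb R^N$ of base rewards. In round $t$, the adversary picks a loss vector $g_t\in[-1,0]^N$, which may depend on earlier rounds. An independent $Z_t\sim\mathcal D$ is then revealed. The learner picks an arm $i_t$, earns $m_{i_t}+Z_{t,i_t}+g_{t,i_t}$, and observes $g_{t,i_t}$.

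A *policy* is a measurable map $\pi$ from $\mathbb R^N$ to the simplex $\Delta_N$. Its frequency vector, value and gap are
$$p(\pi)=\mathbb E\,\pi(Z),\qquad u(\pi,\theta)=\mathbb E\langle\pi(Z),\theta+Z\rangle,\qquad \operatorname{gap}(\pi,\theta)=\Phi(\theta)-u(\pi,\theta)\ge0 .$$
A policy with zero gap is a *leader policy* at $\theta$. The frequency vectors of the leader policies form exactly the subdifferential $\partial\Phi(\theta)$. Indeed, both sets are compact and convex, and both have the directional derivative of $\Phi$ as their support function.

Given the past, the learner's rule in round $t$ is a policy $\pi_t$, and we write $p_t=p(\pi_t)$. The regret is
$$\operatorname{Regret}_T=\sup_{\pi}\ \mathbb E\sum_{t=1}^T\big[u(\pi,m+g_t)-u(\pi_t,m+g_t)\big].$$
The supremum is attained by a deterministic leader policy $\pi^*$ at $m+\frac1T\mathbb E\sum_tg_t$, and we write $p^*=p(\pi^*)$. For a fixed loss sequence with $Z=0$ and $m=0$, this is the usual expected regret. We study
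$$\mathcal R_T=\sup_m\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\operatorname{Regret}_T .$$

**Note on base rewards.** The supremum over $m$ makes the tails of $\mathcal D$ count, just as a supremum of the hazard rate does. Our complexity measures do not change when $\mathcal D$ is translated. In the upper bounds we therefore absorb $m$ into $Z$ and take $m=0$.

### 2.1 The Template

We adapt the Gradient-Based Prediction Algorithm (GBPA) of Abernethy et al. (2015) so that it runs on an average of the loss estimates. The choice $\alpha=1$ gives the plain average $x_t=\frac1t\sum_{s<t}\hat g_s$. The choice $\alpha=2$ gives the linearly weighted average familiar from strongly convex optimization (Lacoste-Julien et al., 2012).

> **Framework 1: Averaged GBPA.** The inputs are convex potentials $\Psi_t$ and a weight $\alpha\ge1$. Set $x_1=0$. For $t=1,\dots,T$:
>
> **Sampling:** Choose a policy $\pi_t$ with $p_t\in\partial\Psi_t(x_t)$, and play $i_t\sim\pi_t(Z_t)$.
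>
> **Estimation:** Form an estimate $\hat g_t$ of $g_t$.
>
> **Update:** Set $y_t=x_t+\frac\alpha t\hat g_t$ and $x_{t+1}=\frac t{t+\alpha}y_t$.

**Lemma 2.1.** *Define the overestimation, divergence and underestimation penalties, and the slack, by*
$$\begin{aligned}
\operatorname{over}_t&=\tfrac1\alpha\big[(t-1+\alpha)\Psi_t(x_t)-(t-1)\Psi_{t-1}(y_{t-1})\big]-u(\pi_t,0),\\
\operatorname{div}_t&=\tfrac t\alpha\big[\Psi_t(y_t)-\Psi_t(x_t)-\langle p_t,y_t-x_t\rangle\big],\\
\operatorname{under}&=\tfrac T\alpha\big[u(\pi^*,y_T)-\Psi_T(y_T)\big],\\
\operatorname{slack}_t&=\Psi_t(x_t)-u(\pi^*,x_t),
\end{aligned}$$
*where terms multiplied by $t-1$ vanish at $t=1$. Then*
$$\sum_{t=1}^T\big[u(\pi^*,\hat g_t)-u(\pi_t,\hat g_t)\big]=\operatorname{under}+\sum_{t=1}^T\Big[\operatorname{over}_t+\operatorname{div}_t-\big(1-\tfrac1\alpha\big)\operatorname{slack}_t\Big].$$

*Proof.* Since $u(\pi,\cdot)$ is affine, every policy satisfies
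$$(t-1+\alpha)\,u(\pi,x_t)=(t-1)\,u(\pi,y_{t-1})+\alpha\,u(\pi,0).\tag{2}$$
Let $E_t=t[\Psi_t(y_t)-u(\pi^*,y_t)]$ and $E_0=0$. The definitions and (2) give
$$E_t=t\operatorname{slack}_t+\alpha\langle p_t-p^*,\hat g_t\rangle+\alpha\operatorname{div}_t,$$
$$E_{t-1}=(t-1+\alpha)\operatorname{slack}_t-\alpha\big[\operatorname{over}_t+u(\pi_t,0)-u(\pi^*,0)\big].$$
Subtract, sum over $t$, and divide by $\alpha$. ∎

### 2.2 The Hazard Rate of the Leader

Fix $\theta$ and a leader policy $\pi$ at $\theta$. Let $p=p(\pi)$, and let $I\sim\pi(Z)$ be the chosen arm. The *lead* $W\ge0$ is the difference between the two largest coordinates of $\theta+Z$. It is the amount of loss that the leader can survive, so we treat it as a lifetime.

**Definition 2.2 (Hazard rate at scale $r$).** For $r>0$, let
$$h_i(r)=\frac{\mathbb P[W\le r\mid I=i]}{r},$$
with $h_i(r)=0$ if $p_i=0$. Let $C_{\mathcal D}$ be the supremum of $h_i(r)$ over $\theta$, $\pi$, $i$ and $r$.

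Abernethy et al. (2015) call $\Phi$ *$(1,C)$-differentially consistent* if $\nabla^2_{ii}\Phi\le C\,\nabla_i\Phi$. The next lemma identifies $C_{\mathcal D}$ as the best such constant on $\mathbb R^N$.

**Lemma 2.3.** *If $C=C_{\mathcal D}$ is finite, then $\Phi$ is differentiable, $\nabla_i\Phi>0$, and for all $r\ge0$, $\theta$ and $\theta'$,*
$$\nabla_i\Phi(\theta-re_i)\ge e^{-Cr}\nabla_i\Phi(\theta),\qquad \nabla_i\Phi(\theta')\le e^{2C\|\theta'-\theta\|_\infty}\nabla_i\Phi(\theta).\tag{3}$$
*In particular, $\nabla\Phi$ is Lipschitz and $\nabla^2_{ii}\Phi\le C\,\nabla_i\Phi$ almost everywhere. Conversely, these last two properties, for any constant $C$, imply $C_{\mathcal D}\le C$.*

*Proof.* The function $\Phi$ is differentiable exactly when $\mathbb P[W=0]=0$ at every $\theta$, and this holds if $C_{\mathcal D}$ is finite. In the differentiable case,
$$\mathbb P[I=i,\,W\le r]=\nabla_i\Phi(\theta)-\nabla_i\Phi(\theta-re_i).$$
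Hence $\nabla_i\Phi(\theta-re_i)\ge(1-Cr)\nabla_i\Phi(\theta)$. Iterating over short steps gives the first inequality in (3). Positivity follows because $\nabla_i\Phi\to1$ as $\theta_i\to\infty$.

If arm $i$ leads at $\theta'$, it also leads at $\theta+2\|\theta'-\theta\|_\infty e_i$, which gives the second inequality. For the converse, integrate along almost every line in direction $e_i$, using that $\nabla_i\Phi$ is nondecreasing on it. Then extend to all lines by continuity. ∎

We can now define our two complexity measures. Write $r\wedge1=\min\{r,1\}$.

**Definition 2.4 (Total hazard).** Let
$$\kappa=\operatorname*{ess\,sup}_\theta\sum_{i=1}^N\frac{\nabla^2_{ii}\Phi(\theta)}{\nabla_i\Phi(\theta)}$$
if $C_{\mathcal D}$ is finite, and let $\kappa=\infty$ otherwise. Let
$$H_T=\sup_{\theta,\pi}\ \sum_{i=1}^N\ \sup_{r>0}\ h_i(r)\,\min\big\{1,\ Tp_i(r\wedge1)^2\big\},$$
where $\pi$ ranges over the leader policies at $\theta$.

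The minimum discounts scales below $1/\sqrt{Tp_i}$, which $Tp_i$ observations cannot resolve. Since $h_i(r)\le1/r$, the $i$-th term is at most $\sqrt{Tp_i}$. Therefore
$$H_T\le\min\{\sqrt{NT},\ NC_{\mathcal D}\}.\tag{4}$$

## 3 The Minimax Constant via Differential Consistency

With full information, a curved objective lets Follow the Leader achieve logarithmic regret (Hazan et al., 2007). Differential consistency is the exact counterpart of curvature in our game.

**Theorem 3.1.** *For every $\mathcal D$,*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\frac\kappa8 .$$
*In particular, $\mathcal R_T=O(\log T)$ if and only if $C_{\mathcal D}$ is finite. In that case, following the leader on importance-weighted estimates has regret at most $\frac12NC_{\mathcal D}(1+\log T)$ for every $T$.*

We record two consequences before the proof. The first shows that the dividing line proposed by Abernethy et al. (2015) is the correct one in this game.

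**Corollary 3.2.** *Let the coordinates of $Z$ be i.i.d. with density $f$ and distribution function $F$. If the hazard rate $f/(1-F)$ is bounded, then $\mathcal R_T=O(\log T)$. If $f$ is symmetric and the hazard rate tends to infinity, as for the Gaussian, then $\mathcal R_T/\log T\to\infty$.*

*Proof.* Conditioning on the other coordinates gives $C_{\mathcal D}\le\sup f/(1-F)$, as in Lemma 4.3 of Abernethy et al. (2015). In the second case, $\nabla_1\Phi(-re_1)\le2(1-F(r/2))$ decays faster than any exponential, so (3) fails. ∎

In a *KL-regularized bandit*, the learner picks $p_t\in\Delta_N$ and observes the loss of an arm drawn from $p_t$. It earns $\langle p_t,g_t\rangle-\eta\,\mathrm{KL}(p_t\|\mu)$, where $\mu$ is a known reference distribution with full support.

**Corollary 3.3.** *With losses in $[-1,0]^N$, either stochastic or adversarial, the minimax regret of KL-regularized bandits for the worst $\mu$ is $\frac{N-1}{8\eta}(1+o(1))\log T$.*

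Appendix B gives the reduction. Ji et al. (2026) asked whether their $\log T$ gap can be closed in expectation. For bounded rewards, Corollary 3.3 closes it with the exact constant.

### 3.1 Proof of the Upper Bounds

Let $C=C_{\mathcal D}$ be finite, and take $\alpha=1$. We write $\mathbb E_t$ for expectation over $i_t$ given the past and $g_t$, and $D_\Psi$ for the Bregman divergence of $\Psi$.

**Following the leader.** Take $\Psi_t=\Phi$, let $\pi_t$ be the leader policy at $x_t$, and let $\hat g_t=(g_{t,i_t}/p_{t,i_t})e_{i_t}$. The underestimation penalty is nonpositive, and by (2) so is the overestimation penalty. If $i_t=i$, then $y_t=x_t-de_i$ with $0\le d\le1/(tp_{t,i})$. By (3),
$$\operatorname{div}_t=t\int_0^d\big[\nabla_i\Phi(x_t)-\nabla_i\Phi(x_t-re_i)\big]dr\le\frac{tCp_{t,i}d^2}2\le\frac C{2tp_{t,i}}.$$
Hence
$$\mathbb E_t\operatorname{div}_t\le\frac{NC}{2t}.\tag{5}$$
The estimate is unbiased, so Lemma 2.1 gives the last claim of the theorem.

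**The sharp constant.** We make two changes. We center the losses at $-\frac12$ when this is safe, an idea from Zimmert and Lattimore (2019). We also add a small dither, because $\nabla^2\Phi$ need not be continuous.

Fix $\epsilon\in(0,\frac12)$ and $B>1$, and let $q=\nabla\Phi(0)$. Let $\xi$ be uniform on $[0,1]^N$, let $\circ$ denote the coordinatewise product, and set
$$w_{t,i}=\min\Big\{\epsilon,\frac{B^2}{tq_i}\Big\},\qquad \Psi_t(x)=\mathbb E\,\Phi(x-w_t\circ\xi).$$
The policy $\pi_t$ draws $\xi$ and follows the leader at $x_t-w_t\circ\xi$. Averaging preserves (3), so (3) holds for $\Psi_t$.

Call round $t$ *typical* if $q_i/B\le p_{t,i}\le Bq_i$ for all $i$. Call arm $i$ *mature* if $tq_i\ge B^2/\epsilon$. Put $c_i=\frac12$ if the round is typical and $i$ is mature, and $c_i=0$ otherwise. We use the estimate
$$\hat g_t=-c+\frac{g_{t,i_t}+c_{i_t}}{p_{t,i_t}}\,e_{i_t}.$$
It is unbiased and satisfies $\mathbb E|\hat g_{t,i}|\le1$, so $\mathbb E\|x_t\|_\infty\le N$. By (3), $|\log(p_{t,i}/q_i)|\le2C(\|x_t\|_\infty+1)$. By Markov's inequality, each round is atypical with probability at most $2C(N+1)/\log B$.

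For the **overestimation penalty**, fix $\xi$ and let $\pi$ be the corresponding leader policy. Since $tw_t$ is nondecreasing in $t$, identity (2) gives
$$t\,\Phi(x_t-w_t\circ\xi)\le(t-1)\,\Phi(y_{t-1}-w_{t-1}\circ\xi)+u(\pi,0).$$
Averaging over $\xi$ gives $\operatorname{over}_t\le0$. The **underestimation penalty** is at most $T\langle p^*,w_T\rangle\le NB^2e^{2C}$, by (3).

For the **divergence penalty**, the bound (5) applies in atypical rounds. Consider a typical round, and let $P_t$ be the total probability of the immature arms. Arm $j$ is immature for at most $B^2/(\epsilon q_j)$ rounds, so $P_t$ sums to at most $NB^3/\epsilon$ over the typical rounds.

If $i_t$ is immature, which has probability $P_t$, then $\hat g_t\le0$. As $\Psi_t$ is nondecreasing, $\operatorname{div}_t\le-\langle p_t,\hat g_t\rangle\le\frac32$.

If $i_t=i$ is mature, add $\frac1{2t}$ to all coordinates of $y_t$, which does not change $\operatorname{div}_t$. The step becomes $se_i+z$, where $z$ is $\frac1{2t}$ times the indicator of the immature arms and
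$$|s|\le\frac1{2tp_{t,i}}\le\frac{w_{t,i}}B .$$
By convexity and (3),
$$\operatorname{div}_t\le tD_{\Psi_t}(x_t+se_i,x_t)+t\langle\nabla\Psi_t(x_t+se_i+z),z\rangle\le tD_{\Psi_t}(x_t+se_i,x_t)+\tfrac12e^{C}P_t .$$
Let $\chi_i=\nabla^2_{ii}\Phi/\nabla_i\Phi\in[0,C]$. For $|s'|\le|s|$, a shift by $s'e_i$ changes the law of $w_t\circ\xi$ by at most $1/B$ in total variation. Together with (3), this gives
$$\nabla^2_{ii}\Psi_t(x_t+s'e_i)\le e^{4C\epsilon}p_{t,i}\big(\mathbb E_\xi\,\chi_i(x_t-w_t\circ\xi)+C/B\big).$$
Multiply by $p_{t,i}\,ts^2/2$ and sum over the mature arms. In a typical round we obtain
$$\mathbb E_t\operatorname{div}_t\le\frac{e^{4C\epsilon}}{8t}\Big(\kappa+\frac{NC}B\Big)+\frac{3+e^C}2P_t .$$

None of the resulting constants depends on $m$. Lemma 2.1 therefore yields
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\frac{e^{4C\epsilon}}8\Big(\kappa+\frac{NC}B\Big)+\frac{N(N+1)C^2}{\log B}.$$
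Let $B\to\infty$ and $\epsilon\to0$. ∎

### 3.2 Proof of the Lower Bound

Given $\theta$, let $m=\theta+\frac12\mathbf 1$. In *instance* $v\in[-\frac14,\frac14]^N$, the losses $g_{t,i}\in\{-1,0\}$ are independent with means $v_i-\frac12$. The regret is then $\sum_t\mathbb E\operatorname{gap}(\pi_t,\theta+v)$. Let $n_i(t)$ be the expected number of plays of arm $i$ in the first $t$ rounds.

We use two facts. First, suppose that two instances differ only in arm $i$, by an amount $d$. By the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1), the KL divergence between their $t$-round histories is at most $\frac{16}3n_i(t)d^2$. Pinsker's inequality then bounds the total variation distance by
$$\sqrt{8\,n_i(t)\,d^2/3},\tag{6}$$
where $n_i(t)$ may be computed in either instance.

Second, $\Phi(\theta'+x)\ge u(\pi,\theta'+x)$ for all $\pi$, $\theta'$ and $x$. Equivalently,
$$\operatorname{gap}(\pi,\theta')\ge\langle p(\pi),x\rangle-\Phi(\theta'+x)+\Phi(\theta').\tag{7}$$
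Taking $x=\epsilon e_i$, a learner with regret at most $R$ satisfies
$$n_i(t)\le t\,\mathbb P\big[i\text{ is a maximizer of }\theta+v+\epsilon e_i+Z\big]+R/\epsilon.\tag{8}$$

We may assume that $\liminf\mathcal R_T/\log T$ is finite. Let $T\to\infty$ along a sequence attaining it, and take learners with regret at most $R=\mathcal R_T+1=O(\log T)$. We count only the rounds $t+1$ with $\log^2T\le t<T$. On these rounds $R/t\to0$ uniformly, and $\sum1/t\sim\log T$.

**Step 1: $C_{\mathcal D}$ is finite.** Suppose that $h_i(r)=h>0$ at some $\theta$. Let $Y=\theta_i+Z_i-\max_{j\ne i}(\theta_j+Z_j)$ and $p=\mathbb P[Y\ge0]$. Then $\mathbb P[Y>r]=(1-hr)p_i\le(1-hr)p$, so
$$\mathbb P[0\le Y\le r]\ge hrp>0 .$$
We may assume $r\le\frac18$. Otherwise, cut $[0,r]$ into short equal pieces and lower $\theta_i$ until the most likely piece starts at $0$. This preserves the displayed inequality.

Choose $\epsilon\in(0,r]$ with $\mathbb P[Y\ge-2\epsilon]\le2p$. Consider the instances $v=-ye_i$ with $y\in[-\epsilon,r+\epsilon]$. By (8), $n_i(t)\le3pt$ for large $T$. Put $s=(512pt)^{-1/2}$, so that $2s\le\epsilon$ for large $T$.

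For $y\in[0,r]$, the histories under $y-2s$ and $y+2s$ are within $\frac12$ in total variation, by (6). On the event $|Y-y|\le s$, arm $i$ is best by at least $s$ in the first instance and suboptimal by at least $s$ in the second. The two expected gaps in round $t+1$ therefore sum to at least $\frac s2\mathbb P[|Y-y|\le s]$.

The integral of this bound over $y\in[0,r]$ is at least $s^2hrp/2$. Hence the average gap over $y\in[-\epsilon,r+\epsilon]$ is at least $s^2hp/12=h/(6144\,t)$. Summing over $t$ gives $h\le6144\liminf\mathcal R_T/\log T$. So $C=C_{\mathcal D}$ is finite.

**Step 2: the constant.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $\theta$ be a Lebesgue point of $\nabla^2\Phi$, and let $q=\nabla\Phi(\theta)$. For $\epsilon\le\frac14$, draw the $v_i$ independently with density proportional to $(\epsilon^2-v_i^2)^2$ on $[-\epsilon,\epsilon]$.

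Let $S$ be the gradient in $v$ of the log of the joint density of $v$ and the first $t$ rounds. Then $S=S^0(v)+M$, where the prior score $S^0$ is square integrable and
$$M_i=\sum_{s\le t}\mathbf 1\{i_s=i\}\,\frac{g_{s,i}+\frac12-v_i}{\frac14-v_i^2}.$$
Given $v$, the $M_i$ are orthogonal martingales with bounded increments. By (8) and (3), for large $T$,
$$\mathbb E[M_i^2\mid v]\le4\beta tq_i,\qquad\text{where }\beta=\frac{e^{5C\epsilon}}{1-4\epsilon^2}.$$

Apply (7) with $x_i=S_i/(4tq_i)$ to get
$$\operatorname{gap}(\pi_{t+1},\theta+v)\ge\langle p_{t+1}-\nabla\Phi(\theta+v),x\rangle-D_\Phi(\theta+v+x,\theta+v).$$
Let $K(v)=\sum_i\nabla^2_{ii}\Phi(\theta+v)/q_i$. The vector $p_{t+1}$ depends only on the history. Integrating by parts in each $v_i$ therefore shows that the inner product has mean $\mathbb EK(v)/(4t)$.

The divergence is always $O(\|x\|^2)$, and for almost every $v$ it equals $\frac12x^\top\nabla^2\Phi(\theta+v)x+o(\|x\|^2)$. Also $\mathbb E[\|x\|^4\mid v]=O(t^{-2})$ for each $v$, uniformly over learners. Hence
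$$t\,\mathbb E[D_\Phi\mid v]\le\tfrac\beta8K(v)+\zeta_t(v).$$
Here $\zeta_t(v)$ does not depend on the learner, tends to $0$ for almost every $v$, and is $O(1+\|S^0(v)\|^2)$. By dominated convergence,
$$t\,\mathbb E\operatorname{gap}(\pi_{t+1},\theta+v)\ge\tfrac{2-\beta}8\,\mathbb EK(v)-o(1).$$

Summing over $t$ gives $\liminf\mathcal R_T/\log T\ge\frac{2-\beta}8\mathbb EK(v)$. As $\epsilon\to0$, we have $\beta\to1$ and $\mathbb EK(v)\to K(0)$. Almost every $\theta$ is a Lebesgue point, so the lower limit is at least $\kappa/8$. ∎

## 4 Near-Optimal Regret for Every Distribution via Conditional Tsallis Smoothing

Theorem 3.1 gives no rate when $\kappa=\infty$, and it keeps $N$ fixed as $T$ grows. The next theorem removes both restrictions. Throughout this section, $L=4+\log(NT)$, and $c>0$ denotes an absolute constant that may change from line to line.

**Theorem 4.1.** *For every $N$, $T$ and $\mathcal D$,*
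$$c\,L^{-5}H_T-1\ \le\ \mathcal R_T\ \le\ 1200\,L^5H_T+6 .$$
*The lower bound holds even for i.i.d. losses.*

Table 1 evaluates the formula in three cases, with details in Appendix C. Uniform offsets show three regimes. Up to logarithms, the regret is $\sqrt{NT}$ until $T=N^3$, stays at $N^2$ until $T=N^4$, and then grows like $NT^{1/4}$. The last regime is caused by arms that are only rarely optimal.

| Offsets | $H_T$, up to constants | $\lim\mathcal R_T/\log T$ |
|---|---|---|
| None | $\sqrt{NT}$ | $\infty$ |
| i.i.d. Gumbel of scale $\eta$ | $\min\{\sqrt{NT},\ N/\eta\}$ | $(N-1)/(8\eta)$ |
| i.i.d. uniform on $[0,1]$ | $\min\{\sqrt{NT},\ N^2+NT^{1/4}\}$ | $\infty$ |

*Table 1: The total hazard for $T\ge N$.*

### 4.1 The Algorithm

The Tsallis regularizer $\sum_i\sqrt{p_i}$ charges for all the randomness in the choice of arm, including the randomness that Nature supplies. We charge only for the randomness that remains once $Z$ is known. Let $\operatorname{ent}(x)=-x\log x-(1-x)\log(1-x)$, and define
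$$\varphi(x)=\operatorname{ent}(x)+4L^2x(1-x),\qquad V_t(\pi)=\sum_{i=1}^N\frac{\mathbb E\,\varphi(\pi_i(Z))}{\sqrt{1+t\,p_i(\pi)}}.$$
The functional $V_t$ vanishes on deterministic policies. When $Z$ is constant and $1/t\le p_i\le\frac12$, its $i$-th term is of order $L^2\sqrt{p_i/t}$, as in Tsallis regularization.

We run Framework 1 with $\alpha=2$ and
$$\Psi_t(x)=\max_\pi\{u(\pi,x)+V_t(\pi)\},\qquad \hat g_t=\frac{g_{t,i_t}}{p_{t,i_t}+1/t}\,e_{i_t},$$
where $\pi_t$ is the maximizer at $x_t$. The term $1/t$ is the implicit exploration of Kocák et al. (2014).

Although $V_t$ is a sum of ratios, it is concave. The next lemma is proved in Appendix A.

**Lemma 4.2.** *Let $f_0,f_1$ be random variables in $[0,1]$, and let $\nu=f_1-f_0$ and $f_s=f_0+s\nu$. For $0<s<1$ and $t\le T$, with $0/0=0$,*
$$\frac{d^2}{ds^2}\,\frac{\mathbb E\,\varphi(f_s)}{\sqrt{1+t\,\mathbb Ef_s}}\le-\frac1{2\sqrt{1+t\,\mathbb Ef_s}}\ \mathbb E\frac{\nu^2}{f_s(1-f_s)} .$$

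The objective defining $\Psi_t$ is thus concave and continuous on a closed, bounded, convex subset of $L^2(\mathcal D;\mathbb R^N)$, so its maximum is attained. When $\mathcal D$ has finite support, this is a finite concave program.

### 4.2 Hazard Rate Analysis

A policy can randomize only at near-ties, or else at a cost in value. The following lemma makes this precise. Its first step, which matches frequencies by shifting $\theta$, comes from semi-discrete optimal transport (Aurenhammer et al., 1998).

**Lemma 4.3.** *Let $\varepsilon_t=200L^4H_t/t+1/T$. For every policy $\pi$, every $\theta$ and every $t\le T$,*
$$V_t(\pi)\le\tfrac12\operatorname{gap}(\pi,\theta)+\varepsilon_t .$$

*Proof.* By continuity, we may assume that $p=p(\pi)$ has positive coordinates. The function $\Phi(\theta')-\langle p,\theta'\rangle$ is invariant under adding a constant to all coordinates of $\theta'$, and it tends to infinity with $\max_i\theta'_i-\min_i\theta'_i$. It therefore has a minimizer $\theta'$, at which $p\in\partial\Phi(\theta')$. So some leader policy $\pi'$ at $\theta'$ has $p(\pi')=p$. Since the frequencies agree,
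$$\operatorname{gap}(\pi,\theta')=u(\pi',\theta)-u(\pi,\theta)\le\operatorname{gap}(\pi,\theta).$$

Given $Z$, draw $I\sim\pi'(Z)$ and $J\sim\pi(Z)$ independently. Let $W$ and $h_i$ refer to $(\theta',\pi')$. For $x,y\in[0,1]$ we have $x(1-x)\le y(1-x)+(1-y)x$. As $I$ and $J$ have the same law,
$$\mathbb E\,\pi_i(1-\pi_i)\le\mathbb P[I=i\ne J]+\mathbb P[J=i\ne I]=2\,\mathbb P[I=i\ne J].$$
Playing $J\ne I$ costs at least $W$, so $\mathbb E[W\mathbf 1\{I\ne J\}]\le\operatorname{gap}(\pi,\theta')$. For any radii $r_i>0$, splitting on whether $W\le r_i$ gives
$$\sum_ir_i\,\mathbb E\,\pi_i(1-\pi_i)\le2\sum_ir_i^2p_i\,h_i(r_i)+2\operatorname{gap}(\pi,\theta).$$

Let $\delta_i=(1+tp_i)^{-1/2}$, $\rho=20L^2$ and $r_i=\rho\delta_i$. Since $\delta_i\le r_i\wedge1$ and $tp_i\delta_i^2\le1$,
$$r_i^2p_i\le\frac{\rho^2}t\min\{1,\ tp_i(r_i\wedge1)^2\}.$$
Therefore
$$\sum_i\delta_i\,\mathbb E\,\pi_i(1-\pi_i)\le\frac{2\rho H_t}t+\frac2\rho\operatorname{gap}(\pi,\theta).$$
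To finish, use $\varphi(x)\le5L^2x(1-x)+e^{-L}$ (Appendix A) and $Ne^{-L}\le1/T$. ∎

*Proof of the upper bound in Theorem 4.1.* We bound the penalties by the regularizer itself, in the spirit of the self-bounding analysis of Zimmert and Seldin (2021).

Since $\Psi_t\ge\Phi$, we have $\operatorname{gap}(\pi_t,x_t)\le V_t(\pi_t)$. Combining this with Lemma 4.3, and using $\Psi_t\ge\Phi$ once more,
$$\operatorname{gap}(\pi_t,x_t)\le V_t(\pi_t)\le2\varepsilon_t,\qquad 0\le\operatorname{gap}(\pi^*,x_t)\le\operatorname{slack}_t .\tag{9}$$

The **underestimation penalty** is nonpositive. For the **overestimation penalty**, $V_{t-1}\ge V_t$ gives $\Psi_{t-1}(y_{t-1})\ge u(\pi_t,y_{t-1})+V_t(\pi_t)$. By (2), $\operatorname{over}_t\le V_t(\pi_t)\le2\varepsilon_t$.

For the **divergence penalty**, write $\pi=\pi_t$, $p=p_t$ and $\delta_i=(1+tp_i)^{-1/2}$. Let $F=u(\cdot,x_t)+V_t$. If $i_t=i$, then $y_t=x_t-de_i$ with $0\le d\le2\delta_i^2$, and
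$$\tfrac2t\operatorname{div}_t=\sup_{\pi'}\big\{F(\pi')-F(\pi)+d\,(p_i-p_i(\pi'))\big\}.$$
Only policies with $p_i(\pi')\le p_i$ can make this expression positive. On the segment from $\pi$ to such a $\pi'$, the frequency of arm $i$ stays at most $p_i$. Along the segment, $F$ is concave and is largest at $\pi$. Lemma 4.2 and Taylor's formula thus give
$$F(\pi')-F(\pi)\le-\tfrac{\delta_i}2\,\mathbb E\operatorname{kl}(\pi_i',\pi_i),$$
where $\operatorname{kl}$ is the KL divergence between Bernoulli laws.

For $X\sim\operatorname{Bernoulli}(a)$ and $\lambda\ge0$, the Gibbs variational formula and Bennett's bound give
$$\lambda(a-a')-\operatorname{kl}(a',a)\le\log\mathbb E\,e^{\lambda(a-X)}\le a(1-a)(e^\lambda-1-\lambda).$$
Take $\lambda=2d/\delta_i\le4\delta_i$, for which $e^\lambda-1-\lambda\le50\delta_i^2$. This shows that $\frac2t\operatorname{div}_t\le25\,\delta_i^3\,\mathbb E\,\pi_i(1-\pi_i)$. Since $tp_i\delta_i^2\le1$,
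$$\mathbb E_t\operatorname{div}_t\le\tfrac{25}2\sum_i\delta_i\,\mathbb E\,\pi_i(1-\pi_i)\le V_t(\pi)\le2\varepsilon_t .$$

It remains to bound the **bias**. We have $\mathbb E_t\hat g_{t,i}=(1-\delta_i^2)g_{t,i}$, and $g_t\in[-1,0]^N$. So replacing $\hat g_t$ by $g_t$ in Lemma 2.1 adds at most $\sum_i\delta_i^2(p_i-p_i^*)_+$ in expectation.

Let $\bar\pi=(\pi+\pi^*)/2$, and consider an arm with $p_i>p_i^*$, so that $p_i(\bar\pi)\le p_i$. Where $\pi_i^*=0$ we have $\bar\pi_i(1-\bar\pi_i)\ge\pi_i/4$. As $\pi^*$ is deterministic, it follows that $\mathbb E\,\varphi(\bar\pi_i)\ge p_i-p_i^*$. By Lemma 4.3 and (9), the bias is at most
$$V_t(\bar\pi)\le\tfrac14\operatorname{gap}(\pi,x_t)+\tfrac14\operatorname{gap}(\pi^*,x_t)+\varepsilon_t\le\tfrac32\varepsilon_t+\tfrac14\operatorname{slack}_t .$$

The term $-\frac12\operatorname{slack}_t$ in Lemma 2.1 absorbs the slack. Hence $\operatorname{Regret}_T\le6\sum_t\varepsilon_t$. The bound follows from $H_t\le H_T$ and $\sum_{t\le T}1/t\le L$. ∎

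### 4.3 A Matching Lower Bound

We must add up the hazard rates of many arms without losing a factor of $N$. Improving many arms at once can make the problem easy, because the learner only needs to find one of them. We therefore improve each arm with its own probability, tuned so that the arms do not crowd one another out. The last step is an argument of Assouad's type.

*Proof of the lower bound in Theorem 4.1.* We may assume that $H_T\ge2$.

**Step 1: comparable arms.** Choose $\theta$, a leader policy and radii $r_i$ such that the terms
$$\tau_i=\frac{a_i}{r_i}\min\Big\{\frac1{p_i},\ T(r_i\wedge1)^2\Big\},\qquad a_i=\mathbb P[I=i,\ W\le r_i],$$
sum to at least $H_T/2$. Discarding the arms with $\tau_i<1/(2N)$ leaves a sum of at least $H_T/4$.

We have $\tau_i\le1/r_i$ and $\tau_i\le Ta_i(r_i\wedge1)$. So for the remaining arms, $r_i$, $a_i$ and $p_i$ all lie in $[1/(2NT),2N]$. Round $r_i$ and $p_i$ up, and $a_i$ down, to powers of two. There are $O(L^3)$ possible outcomes. Hence some set $S$ of $n$ arms has common rounded values $r$, $q$ and $a$, respectively, with
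$$\frac{na}r\min\Big\{\frac1q,\ T(r\wedge1)^2\Big\}\ge\frac{cH_T}{L^3}.\tag{10}$$
Note that $r\le4N$ and $1/(4NT)\le a\le q$.

**Step 2: probes and anchors.** Let $\omega=(Z,I)$. Rank the arms by decreasing $\theta_j+Z_j$, with $I$ first and other ties broken by index. Form a set $A$ by including each arm of $S$ independently with probability $\frac12$. For $i\in A$, define:

- $B_i$, the event that $I=i$, that $W\le r_i$, and that the second-ranked arm is outside $A$;
- $q_i$, the probability over $\omega$ that every arm ranked above $i$ is in $A$.

On average over $A$, the sum $\sum_{i\in A}\mathbb P[B_i]$ is at least $na/4$. The sum $\sum_{i\in A}q_i$ is the expected length of the initial run of the ranking that lies in $A$. This run is empty unless $I\in S$, and then its mean length over $A$ is at most $\sum_{k\ge1}2^{-k}=1$. So $\sum_{i\in A}q_i$ is at most $nq$ on average. We can thus fix $A$ with
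$$\sum_{i\in A}\Big(\frac{\mathbb P[B_i]}a-\frac{q_i}{8q}\Big)\ge\frac n8 .$$

Each term is at most $2$, so at least $n/32$ terms are at least $\frac1{16}$. Call these arms *probes* and all other arms *anchors*. Every probe has $\mathbb P[B_i]\ge a/16$ and $q_i\le16q$. In particular, there is at least one anchor.

Let $M$ be the largest value of $\theta_j+Z_j$ over the anchors. For a probe $i$, we have $\mathbb P[\theta_i+Z_i>M]\le16q$. On $B_i$, we have $\theta_i+Z_i-M=W\in[0,r]$, and no other arm exceeds $M$.

Put
$$\Lambda=5L,\qquad k=\lceil4\Lambda r\rceil,\qquad \sigma=\frac rk,\qquad b=\frac a{320k}.$$
Then $(r\wedge1)/(8\Lambda)\le\sigma\le1/(4\Lambda)$ and $b\le q$. Also $1/b\le21760\,\Lambda N^2T$, which implies $e^{-\Lambda}\le b/50$.

Cut $[0,r]$ into $k$ intervals of length $\sigma$. For each probe there is $y_i\ge\sigma$ such that
$$E_i=B_i\cap\{y_i-\sigma\le W\le y_i\}$$
has probability at least $20b$. These events are disjoint. Let $E$ be their union, and let $Y_i=(\theta_i+Z_i-y_i-M)/\sigma$. Every probe satisfies
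$$\mathbb P[Y_i>0]\le16q,\qquad Y_i\le0\ \text{ on }E,\qquad Y_i\ge-1\ \text{ on }E_i .\tag{11}$$

**Step 3: the prior.** The losses are independent and take values in $\{-1,0\}$. An anchor $j$ has $m_j=\theta_j+\frac12$ and mean loss $-\frac12$. A probe $i$ has $m_i=\theta_i-y_i+\frac12$ and mean loss $-\frac12+\sigma X_i$. Its expected advantage over the best anchor is then $\sigma(Y_i+X_i)$.

The $X_i$ are drawn independently before play. With probability $1-\lambda_i$ we set $X_i=-1$. Otherwise $X_i$ is a standard exponential variable capped at $\Lambda$.

To choose the $\lambda_i$, let $\xi_i(\omega)=\lambda_ie^{Y_i}$, and let $\Xi$ be the sum of the $\xi_i$ over the probes. We maximize
$$b\sum_i\log\lambda_i-\tfrac14\,\mathbb E\big[\mathbf 1_E\log(1+4\Xi)\big]\qquad\text{over }\lambda_i\in(0,\tfrac12].$$
A maximizer exists, because the objective tends to $-\infty$ as any $\lambda_i\to0$. By the first-order conditions,
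$$b_i:=\mathbb E\Big[\mathbf 1_E\frac{\xi_i}{1+4\Xi}\Big]\le b,$$
with equality unless $\lambda_i=\frac12$.

If $\lambda_i=\frac12$, then $\Xi\ge1/(2e)$ on $E_i$, and so $\Xi/(1+4\Xi)\ge\frac1{10}$ there. Each such $E_i$ contributes at least $2b$ to $\sum_jb_j$. Hence at most half of the probes have $\lambda_i=\frac12$, and at least $n/64$ probes have $b_i=b$.

Let $K_i=\max\{0,\max_{j\ne i}(Y_j+X_j)\}$, where $j$ ranges over the probes. Define
$$G_i(X)=\{\omega\in E:\ Y_i+X_i\ge K_i+1\}.$$
On this event, arm $i$ is best by at least $\sigma$. Let $w_i(X)$ be its probability, and let $\bar w_i(X_{-i})$ be the average of $w_i$ over $X_i$. We claim that
$$\mathbb E\min\{q,\bar w_i\}\ge b/4\qquad\text{whenever }b_i=b.\tag{12}$$

Fix $\omega\in E$ and $s\ge0$. Since $Y_j\le0$, the prior satisfies
$$\xi_je^{-s}-e^{-\Lambda}\le\mathbb P[Y_j+X_j\ge s]\le\xi_je^{-s}.$$
The left inequality gives $\bar w_i\ge U_i/e-e^{-\Lambda}$, where
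$$U_i=\mathbb E_\omega\Big[\mathbf 1_E\,\frac{\xi_i}{1+4\Xi}\,\mathbf 1\{K_i\le\log(1+4\Xi)\}\Big]\le b\le q .$$
The right inequality and a union bound give $\mathbb P[K_i>\log(1+4\Xi)]\le\frac14$, so $\mathbb EU_i\ge\frac34b$. Since $\frac3{4e}-\frac1{50}\ge\frac14$, claim (12) follows.

**Step 4: testing.** Attach an independent label $I$ to each round's offset, so that each round has its own copy of $\omega$. We count two kinds of error for a probe $i$:

- a *false play*, when $X_i=-1$, $Y_i\le0$, and the learner plays $i$;
- a *miss*, when $\omega\in G_i(X)$ and the learner does not play $i$.

A round with an error costs at least $\sigma$. Each round contains at most one false play and at most one miss, and no round has negative expected regret. So the regret is at least $\sigma/2$ times the expected number of errors in the first
$$t=\min\big\{T,\ \lceil(3072\,q\Lambda^2\sigma^2)^{-1}\rceil\big\}$$
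rounds.

Fix $i$ and $X_{-i}$. Let $f$ be the expected number of false plays of $i$ in these rounds when $X_i=-1$. If $f>qt$, then arm $i$ has at least $qt/2$ errors on average over $X_i$.

Suppose instead that $f\le qt$. By (11), when $X_i=-1$ we have $n_i(t-1)\le f+16q(t-1)$. Hence $n_i(t-1)\le18q(t-1)$, where the case $t=1$ is trivial. Any other value of $X_i$ changes the mean loss by at most $2\Lambda\sigma$. By (6), it changes the law of the first $t-1$ rounds by at most $\frac14$ in total variation.

Fix such a value. Given the past, the probability that $\omega\in G_i(X)$ and that $i$ is played lies in $[0,w_i(X)]$. Under $X_i=-1$, every play on this same event is a false play, because $Y_i\le0$ on $E$. The expected number of misses under $X$ is therefore at least $\frac34t\,w_i(X)-f$. Averaging over $X_i$, arm $i$ has at least
$$(1-\lambda_i)f+\tfrac34t\,\bar w_i-\lambda_if\ge\tfrac34t\,\bar w_i$$
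errors.

In both cases the count is at least $\frac t2\min\{q,\bar w_i\}$. By (12), the regret averaged over the prior is at least
$$\frac\sigma2\cdot\frac n{64}\cdot\frac t2\cdot\frac b4\ \ge\ c\,\frac{na}r\,\sigma^2t\ \ge\ \frac c{\Lambda^2}\cdot\frac{na}r\min\Big\{\frac1q,\ T(r\wedge1)^2\Big\}.$$
By (10), this is at least $cH_T/L^5$. ∎

We have not optimized the powers of $L$. Our algorithms also need to know $\mathcal D$. Since the learner sees a fresh sample from $\mathcal D$ in every round, we expect that this knowledge is unnecessary, but we have not proved it.

**Conjecture 4.4.** *A single algorithm that is not told $\mathcal D$ has regret at most $(H_T+1)\operatorname{polylog}(NT)$ for every $\mathcal D$.*

## A Concavity of the Regularizer (Lemma 4.2)

We first record two bounds for $x\in[0,1]$:
$$\operatorname{ent}(x)\le(L+1)x+e^{-L},\qquad x(1-x)\log^2\frac{1-x}x\le L^2(x+e^{-L}).\tag{13}$$
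The first follows from $-x\log x\le Lx+e^{-L}$ and $-(1-x)\log(1-x)\le x$. For the second, the left side is at most $x$ when $x\ge\frac12$, and at most $x\log^2x$ when $x\le\frac12$. The latter is at most $L^2x$ if $x\ge e^{-L}$, and at most $L^2e^{-L}$ otherwise.

By symmetry, the first bound gives $\operatorname{ent}(x)\le2(L+1)x(1-x)+e^{-L}$. Hence $\varphi(x)\le5L^2x(1-x)+e^{-L}$, as used in Lemma 4.3.

Now let $y=1/t+\mathbb Ef_s$, $\mu=\mathbb E\nu/y$ and $Q=\mathbb E[\nu^2/(f_s(1-f_s))]$. Both $f_s$ and $1-f_s$ are at least $\min\{s,1-s\}\,|\nu|$, which justifies differentiating under the expectation. For any smooth function $A(s)$,
$$\sqrt y\,\big(A/\sqrt y\big)''=A''-\mu A'+\tfrac34\mu^2A .$$

For $A=\mathbb E f_s(1-f_s)$, the right side equals
$$-\mathbb E\big[2\nu^2-2\mu f_s\nu+\tfrac34\mu^2f_s^2\big]-\mu^2\big(y-\tfrac34\mathbb Ef_s\big)\le-\tfrac14\mu^2y,$$
because the quadratic form in brackets is nonnegative.

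For $A=\mathbb E\operatorname{ent}(f_s)$, we have $A''=-Q$. Since $e^{-L}\le1/t$, the bounds (13) and the Cauchy–Schwarz inequality give $A\le(L+1)y$ and $|A'|\le L\sqrt{Qy}$. The right side is then at most
$$-Q+|\mu|L\sqrt{Qy}+\tfrac34(L+1)\mu^2y\le-\tfrac12Q+L^2\mu^2y .$$

Adding $4L^2$ times the first bound to the second cancels the term $L^2\mu^2y$. Dividing by $\sqrt{ty}=\sqrt{1+t\,\mathbb Ef_s}$ proves the lemma. ∎

## B Gumbel Offsets and KL Regularization (Corollary 3.3)

Let the $Z_i$ be i.i.d. Gumbel with mean zero and scale $\eta$. Up to an additive constant, every $m$ has the form $m_i=\eta\log\mu_i$ for a distribution $\mu$ with full support. Then
$$\Phi(m+\theta)=\eta\log\sum_i\mu_ie^{\theta_i/\eta}=\max_{p\in\Delta_N}\{\langle p,\theta\rangle-\eta\,\mathrm{KL}(p\|\mu)\},$$
so the two games have the same benchmark. By conjugacy, every policy satisfies $u(\pi,m)\le-\eta\,\mathrm{KL}(p(\pi)\|\mu)$. For each $p$, equality is attained by following the leader of $\eta\log p+Z$ on the support of $p$.

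A learner for the regularized game can therefore play the offset game with the same expected reward. Conversely, a learner for the offset game can play the regularized game by announcing $p(\pi_t)$ and then simulating $Z_t$ from its conditional law given $i_t$. Its reward does not decrease. So the two minimax regrets agree.

Finally, $\nabla^2_{ii}\Phi/\nabla_i\Phi=(1-\nabla_i\Phi)/\eta$, so $\kappa=(N-1)/\eta$. Theorem 3.1 applies, and its lower bound uses i.i.d. losses. ∎

## C Derivation of Table 1

Let $T\ge N$ and $r_0=\sqrt{N/T}$. At $\theta=0$, with ties broken uniformly, all three distributions have $p_i=1/N$. Therefore
$$H_T\ge\sqrt{NT}\ \mathbb P[W\le r_0].\tag{14}$$
Bounded offsets violate the positivity in Lemma 2.3, so $\kappa=\infty$ in the first and third rows.

**No offsets.** Here $W=0$ at $\theta=0$, so (4) and (14) give $H_T=\sqrt{NT}$.

**Gumbel offsets.** The upper bound is (4) with $C_{\mathcal D}=1/\eta$. At $\theta=0$,
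$$\mathbb P[W\le r]=\frac{(N-1)(1-e^{-r/\eta})}{N-1+e^{-r/\eta}}\ge\frac{1-e^{-r/\eta}}2,$$
so (14) gives the lower bound.

**Uniform offsets, upper bound.** Fix $\theta$ and an arm $i$ with $p_i>0$. Let $F_j$ be the distribution function of $\theta_j+Z_j$, and let $G=\prod_{j\ne i}F_j$. Put $z=\theta_i+1$ and $\gamma=G(z)>0$. Then
$$p_i=\int_{z-1}^zG(x)\,dx,\qquad \mathbb P[I=i,\,W\le r]=\int_{z-1}^z\big[G(x)-G(x-r)\big]dx\le r\gamma .$$
Each $F_j$ is $1$-Lipschitz, and $\sum_{j\ne i}(1/F_j(z)-1)\le1/\gamma-1$. Hence for $s\ge0$,
$$G(z-s)\ge\gamma\Big(1-s\sum_{j\ne i}\frac1{F_j(z)}\Big)\ge\gamma\big(1-s(N+1/\gamma)\big).$$
Integrating gives $p_i\ge\gamma/(2N+2/\gamma)$. It follows that
$$h_i(r)\le\min\{\gamma/p_i,\ 2N+2/\gamma\}\le2N+2/\sqrt{p_i}.$$
The $i$-th term of $H_T$ is also at most $\sqrt{Tp_i}$, so it is at most $2N+2T^{1/4}$. Together with (4), this proves the upper bound.

**Uniform offsets, lower bound.** At $\theta=0$ we have $\mathbb P[W\le r_0]=1-(1-r_0)^N$. So (14) gives $H_T\ge c\min\{\sqrt{NT},N^2\}$, which suffices when $T\le N^4$.

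For $T>N^4$, let $r=T^{-1/4}<1/N$ and $\theta=(1-r)e_1$. Each arm $i\ne1$ has
$$p_i\ge\tfrac12r^2(1-r)^{N-2}\ge\frac{r^2}{2e},$$
and its lead never exceeds $r$. Thus $h_i(r)=1/r$ and $Tp_ir^2\ge1/(2e)$, which gives $H_T\ge(N-1)T^{1/4}/(2e)$. ∎
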